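# MULTISTAGE CONVEX/STOCHASTIC PROGRAMMING AND A TRICHOTOMY FOR MULTILOCATION INVENTORY NETWORKS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

This paper determines how strongly the optimal target stocks of a multiperiod, multilocation inventory problem can depend on the starting stocks. Activity costs are positive and proportional. Losses are finite, nonnegative, separable and convex, and periods are independent. For each horizon, a finite construction on the dual region gives the best possible Lipschitz constant of an optimal policy. The constant is attained with any fixed, sufficiently large, linear holding and shortage costs and with fully independent demands. Connected shipping networks without redundant routes fall into three classes, in which the constant is respectively bounded, exponential and doubly exponential in the horizon. The last class consists of the networks in which some location has at least three neighbors. For these, no linear change of variables makes all value functions submodular or supermodular.

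---

The starting point of this paper is Karmarkar's theorem [10] on the form of optimal policies in multilocation inventory problems. There is a static set of states at which nothing is done, and every other state is moved to the vertex of a cone attached to that set. The same form holds in every period of a multiperiod problem [11]. The theorem leaves open how the vertex moves with the starting stock, and which boundaries of the static set can arise from ordinary inventory data.

More is known in special cases. Gross [8] solved a one-period problem with two locations. Hu, Duenyas and Kapuscinski [9] treated a multiperiod two-location problem. Chen, Gao and Hu [4] and Li and Yu [13] obtained structured transshipment policies from $L^\natural$-convexity and multimodularity, which give monotonicity and bounded sensitivity. Recent preservation results [15] reach several locations when cost inequalities fix the allocation priorities. Granot and Veinott [7] bounded sensitivities in deterministic network flows.

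In stochastic programming, several finiteness theorems are known that do not depend on the number of scenarios [1, 3, 12] or on the cost distribution [6]. The upper bound in Proposition 2 is in their spirit. The contribution here is to identify the exact bound and to show what it implies for each network. For separable losses, three results are proved.

1. A finite set of projections, computed from the activities, their costs and the horizon $T$, governs the sensitivity of the policy. Every one of them occurs with fixed, sufficiently large, linear holding and shortage costs and independent demands (Proposition 5).
2. In a connected network without redundant routes, the best Lipschitz constant is bounded for chains, exponential in $T$ for closed rings, and doubly exponential in all other cases (Proposition 7).
3. In the last case the two-location theory has no extension by a linear change of variables (Corollary 1). If demands may be correlated across locations, the boundary pieces reached by two or more independent activities can approximate arbitrary continuous graphs over compact sets, up to translation (Proposition 8).

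The next two sections state the problem and define the projections. Terminology follows Rockafellar [16], and the facts needed about polyhedral functions are collected in the appendix.

## MULTISTAGE CONVEX/STOCHASTIC PROGRAMS

States are column vectors in $\mathbb R^n$. Prices, subgradients and linear forms are row vectors. Fix a real matrix $A$, whose columns are the *activities*, and a cost vector $c>0$. The cost of changing the state by $d$ is

$$C(d)=\inf\{cz: Az=d,\ z\ge0\}=\sup_{\pi\in\Pi}\pi d,\qquad \Pi=\{\pi:\pi A\le c\}.$$

Since $0$ is interior to $\Pi$, we have $C(d)\ge\mu|d|$ for some $\mu>0$. Let $v_0=0$ and $0<\alpha\le1$. With $T$ periods remaining, the problem is

$$(MP)\qquad v_T(x)=\min_y\{C(y-x)+L_T(y)\},\qquad L_T(y)=l_T(y)+\alpha E\,v_{T-1}(y-\xi_T).$$

Each loss $l_T$ is a sum of finite, nonnegative, convex functions of single coordinates. The demand vectors $\xi_T$ are independent, and the expectations are assumed finite. An *optimal policy* $Y$ assigns to each $x$ a minimizing target $y$.

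For the constructions we fix holding and shortage costs $h_i,b_i>0$ and take

$$l_T(y)=E\,\ell(y-\xi_T),\qquad \ell(x)=\sum_i(h_ix_i^++b_ix_i^-).\tag{1}$$

A problem is *standard* if it has the losses (1) and its demands are nonnegative, take finitely many values, and are independent across both periods and locations. The distributions may vary with the period. Whenever (1) is used, we assume:

**(H)** The open box $O=\{\pi:-h_i<\pi_i<b_i\text{ for all }i\}$ meets every face of $\Pi$.

Faces are nonempty and include $\Pi$ itself. There are finitely many, so (H) holds for all sufficiently large $h$ and $b$.

## DUAL FACES & OPTIMALITY CONDITIONS

For a face $F$ of $\Pi$, let $D_F$ be the subspace parallel to $F$. Let $K_F$ be the cone generated by the activities whose constraints are tight on $F$. Its span is $N_F=D_F^\perp$.

Let $L\ge0$ be finite and convex, and put $v(x)=\min_y\{C(y-x)+L(y)\}$. We use the optimality conditions of [10] together with Propositions 6 and 7 of that paper, in the following form.

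**(K1)** A target $y$ is optimal for $x$ if and only if there are a face $F$ and a $\pi\in\operatorname{ri}F$ with $-\pi\in\partial L(y)$ and $y-x\in K_F$. In that case $-\pi\in\partial v(x)$.

**(K2)** The conjugate $v^*$ equals $L^*$ on $-\Pi$ and $+\infty$ elsewhere. If $\partial L(y)$ meets $-\Pi$, then $v(y)=L(y)$, and hence $\partial v(y)=\partial L(y)\cap(-\Pi)$.

**DEFINITION:** Finite sets $W_T$ of nonzero linear forms and $\mathcal P_T$ of projections are defined recursively, with proportional forms identified. The set $W_0$ consists of the coordinates $x_1,\dots,x_n$. For $T\ge1$, consider all pairs $(U,F)$ such that $F$ is a face, $U$ is a subspace (possibly zero) spanned by members of $W_{T-1}$, and $U+D_F=\mathbb R^n$.

(i) If $U\cap D_F$ is a line, a form spanning it belongs to $W_T$.

(ii) If $U\cap D_F=\{0\}$, the projection onto $U^\perp$ along $N_F$ belongs to $\mathcal P_T$.

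Taking $F=\Pi$ shows that $W_{T-1}\subset W_T$ and that $\mathcal P_T$ contains the identity. Given a norm on the states, put

$$\kappa_T=\max\{\|P\|:P\in\mathcal P_T\}.$$

None of these objects depends on the losses or the demands.

## PARAMETRIC ANALYSIS OF THE POLICY

Call a matrix *$W$-generated* if it is a nonnegative combination of the matrices $w^{\mathsf T}w$, $w\in W$. Let $\mathcal C(W)$ be the class of finite convex functions $f$ such that $f*\phi$ has a $W$-generated Hessian everywhere, for every smooth $\phi\ge0$ of compact support.

For finite $W$, the $W$-generated matrices form a closed convex cone. Hence $\mathcal C(W)$ is closed under translations, nonnegative combinations, the expectations in (MP), and locally uniform limits. Separable convex functions belong to $\mathcal C(W_0)$.

The first assertion below is a form of the classical averaging property of weighted least squares; see Ben-Tal and Teboulle [2].

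**PROPOSITION 1:** Let $H$ be positive definite and $W_{T-1}$-generated. Let the columns of $B$ be a basis of $N_F$, and put $P_H=I-B(B^{\mathsf T}HB)^{-1}B^{\mathsf T}H$, with $P_H=I$ if $F=\Pi$. Then $P_H\in\operatorname{conv}\mathcal P_T$, and $HP_H$ is $W_T$-generated.

**PROOF:** The case $F=\Pi$ is immediate, so let $k=\dim N_F\ge1$. Write $H=\sum_j\lambda_ju_j^{\mathsf T}u_j$. For an index set $J$, let $U_J$ have rows $u_j$, $j\in J$, and let $\lambda_J=\prod_{j\in J}\lambda_j$. By the Cauchy–Binet formula,

$$\Delta=\det(B^{\mathsf T}HB)=\sum_{|J|=k}\lambda_J\det(U_JB)^2>0.$$

Apply Cramer's rule to $(B^{\mathsf T}HB)^{-1}B^{\mathsf T}Hx$ and expand the numerators in the same way. This gives

$$P_H=\sum_{|J|=k,\ \det(U_JB)\ne0}\frac{\lambda_J\det(U_JB)^2}{\Delta}\,\big[I-B(U_JB)^{-1}U_J\big].$$

Each bracket belongs to $\mathcal P_T$.

Next, the Schur complement formula for the Gram matrix of $[B\ x]$ gives

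$$x^{\mathsf T}HP_Hx=\frac1\Delta\sum_{|J|=k+1}\lambda_J\,w_J(x)^2,\qquad w_J(x)=\det(U_J[B\ x]).\tag{2}$$

The form $w_J$ lies in the row space $U$ of $U_J$ and vanishes on $N_F$. It is nonzero exactly when $U_J$ has rank $k+1$ and $U_JB$ has rank $k$. In that case $U+D_F=\mathbb R^n$ and $w_J$ spans $U\cap D_F$, so $w_J\in W_T$. ||

**PROPOSITION 2:** In every problem (MP), $v_T\in\mathcal C(W_T)$. Moreover, there is an optimal policy $Y$ with the following properties.

(i) For each $x$ there is a face $F$ such that $x\in Y(x)-K_F$ and $Y$ is constant on this cone.

(ii) For all $x,x'$ there is a $P\in\operatorname{conv}\mathcal P_T$ with $Y(x)-Y(x')=P(x-x')$.

**PROOF:** By induction, $L=L_T$ belongs to $\mathcal C(W_{T-1})$. Put $L^\epsilon=L*\phi_\epsilon+\epsilon|y|^2$, where the $\phi_\epsilon$ are smooth probability densities whose supports shrink to $0$. The Hessian of $L^\epsilon$ is positive definite and $W_{T-1}$-generated. Let $v^\epsilon$ and $Y^\epsilon$ be the corresponding value function and unique optimal policy.

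The inequality $\mu|Y^\epsilon(x)-x|\le L^\epsilon(x)$ bounds $Y^\epsilon$ locally, uniformly for small $\epsilon$. Let $y=Y^\epsilon(x)$ and $y'=Y^\epsilon(x')$. By (K1) and the monotonicity of normal cones,

$$2\epsilon|y-y'|^2\le(\nabla L^\epsilon(y)-\nabla L^\epsilon(y'))(y-y')\le(\nabla L^\epsilon(y)-\nabla L^\epsilon(y'))(x-x').$$

Thus $Y^\epsilon$ is locally Lipschitz. The map $x\mapsto\nabla L^\epsilon(Y^\epsilon(x))$ is a continuous selection of $\partial v^\epsilon$, and therefore equals $\nabla v^\epsilon$.

Choose $\pi_F\in F$, and let $Y_F(x)$ minimize $L^\epsilon(y)+\pi_Fy$ over $x+N_F$. By the implicit function theorem, $Y_F$ is smooth with derivative $P_H$, where $H=\nabla^2L^\epsilon(Y_F(x))$. By (K1), $Y^\epsilon(x)=Y_F(x)$ for some $F$ depending on $x$.

Two locally Lipschitz maps have equal derivatives almost everywhere on the set where they agree. Hence, almost everywhere, $DY^\epsilon=P_H$ and $\nabla^2v^\epsilon=HP_H$ for some such $F$ and $H$. Proposition 1 now gives $v^\epsilon\in\mathcal C(W_T)$. It also gives (ii) for $Y^\epsilon$, after smoothing and integration along segments.

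A subsequence of the $Y^\epsilon$ therefore converges locally uniformly to a map $Y$ satisfying (ii). Along this subsequence, lower semicontinuity of $C$ gives

$$C(Y(x)-x)+L(Y(x))\le\liminf v^\epsilon(x)\le\limsup v^\epsilon(x)\le v_T(x).$$

So $Y$ is optimal and $v^\epsilon\to v_T$. The convergence is locally uniform by convexity, and hence $v_T\in\mathcal C(W_T)$.

Finally, fix $x$ and pass to a further subsequence on which the face in (K1) is constant. Then $Y^\epsilon(x)-x\in K_F$, and $Y^\epsilon(Y^\epsilon(x)-d)=Y^\epsilon(x)$ for all $d\in K_F$. Both relations survive in the limit, which proves (i). ||

## CONSTRUCTION OF EXTREMAL DEMANDS

We now show that Proposition 2 is exact. The costs are fixed, so all the work must be done by the demand distributions, which must moreover be products. Walls and kink normals of polyhedral functions are defined in the appendix.

Throughout this section $G=\ell+\alpha v$, where $v\ge0$ is finite, convex and polyhedral. A random vector is *simple* if its coordinates are independent and take finitely many values. A *$\delta$-modification* of a simple vector $X^0$ is obtained in two steps.

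(a) Form $X^0+m+Q$. Here $m$ is constant, $Q$ is simple and independent of $X^0$, and each $Q_i$ takes at most two values, both in $[-\delta,\delta]$.

(b) Independently for each coordinate, with a probability $\epsilon\le\delta$, replace that coordinate by an independent draw from at most $n$ values.

The result is again simple.

**PROPOSITION 3:** Let $U$ be spanned by kink normals of $G$. Let $-g\in O$ and $\delta>0$, and let $X^0$ be simple. There is a $\delta$-modification $X$ of $X^0$ such that, for $L(y)=E\,G(y+X)$, the polytope $\partial L(0)$ has affine hull $g+U$ and contains $g$ in its relative interior.

**PROOF:** Choose walls $E_1,\dots,E_r$ of $G$ whose normals $u_1,\dots,u_r$ form a basis of $U$. For $\gamma\in\mathbb R^n$ and $p_j\in E_j$, let $\Omega$ be the product of the countable sets

$$\Omega_i=(\operatorname{supp}X^0_i+\gamma_i+\delta\mathbb Z)\cup\{p_{1i},\dots,p_{ri}\}.$$

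We claim that for almost all $(\gamma,p_1,\dots,p_r)$, every wall meeting $\Omega$ has its normal in $U$.

A point $q\in\Omega$ is described by a partition $I_0,\dots,I_r$ of the coordinates and by one of countably many choices of constants. On $I_0$ it equals $\gamma$ plus these constants, and on $I_j$ it equals $p_j$. Let $uq=\beta$ be the equation of a wall, and let $u^{(j)}$ be $u$ with its entries outside $I_j$ set to zero. The equation is affine in $(\gamma,p_1,\dots,p_r)$, so it holds either on a null set or identically. In the latter case $u^{(0)}=0$, and each other $u^{(j)}$ is constant on $E_j$ and hence a multiple of $u_j$. Then $u\in U$. This proves the claim, and we fix such a choice.

For $m\in\mathbb R^n$, round each $m_i$ at random to one of the adjacent points of $\gamma_i+\delta\mathbb Z$, preserving its mean. This defines $m+Q$. In step (b), draw uniformly from $p_{1i},\dots,p_{ri}$ with a small $\epsilon>0$; if $r=0$, take $\epsilon=0$. The resulting vector $X(m)$ has values in $\Omega$.

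Select $s(q)\in\operatorname{ri}\partial G(q)$ for each $q\in\Omega$. The map

$$\Psi(m)=E\,s(X(m))-g$$

is continuous. Since $-g\in O$, we have $G(q)-gq\ge\mu|q|$ for some $\mu>0$. Consequently

$$(s(q)-g)q\ge\mu|q|-G(0).$$

Also $|s(q)-g|\le\Lambda$ for a constant $\Lambda$. With probability $(1-\epsilon)^n$ no coordinate is replaced, and then $X(m)-m$ is bounded independently of $m$. Therefore

$$\Psi(m)\,m\ge\big[(1-\epsilon)^n\mu-(1-(1-\epsilon)^n)\Lambda\big]\,|m|-\text{constant}.$$

For small $\epsilon$ this is positive on a large sphere. By Brouwer's theorem, $\Psi(m)=0$ for some $m$. Take $X=X(m)$.

Now $\partial L(0)=\sum_q\Pr(X=q)\,\partial G(q)$. Relative interiors add, so $g\in\operatorname{ri}\partial L(0)$. By the claim, every summand lies in a translate of $U$. Each $p_j$ has positive probability, so the sum extends in all directions of $U$. ||

The next proposition shows that such a polytope creates a kink in the value function, and that the kink survives later modifications.

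**PROPOSITION 4:** Let $L,U,g$ be as in Proposition 3. Suppose that $-g\in\operatorname{ri}F$, that $U+D_F=\mathbb R^n$, and that $U\cap D_F$ is the line spanned by $w$. For every $M$ there is a $\delta>0$ with the following property. Let

$$L'(y)=(1-\epsilon)E\,L(y+m+Q)+\epsilon\tilde G(y),$$

where $0\le\epsilon\le\delta$, $m$ is arbitrary, $Q$ takes finitely many values with $|Q|\le\delta$, and $\tilde G$ is a convex combination of at most $M$ translates of $G$. Then $w$ is a kink normal of $v'(x)=\min_y\{C(y-x)+L'(y)\}$.

**PROOF:** By translation we may take $m=0$. Identify rows with columns, and write $y_U$ for the orthogonal projection of $y$ on $U$. There are $\rho,\mu>0$ such that, for $|y|\le3\rho$,

$$L(y)=L(0)+\max_{s\in\partial L(0)}sy\ \ge\ L(0)+gy+\mu|y_U|,\tag{3}$$

with equality throughout when $y\in U^\perp$.

Consider the walls of $\tilde G$ whose normals are not in $U$. Their number is bounded in terms of $M$ and $G$, and their normals come from a fixed finite set. The $r$-neighborhood of each meets $U^\perp$ within a slab of width $O(r)$. For small $r$ these slabs cannot cover the ball of radius $\rho$ in $U^\perp$. Hence there is a point $y^0\in U^\perp$, with $|y^0|\le\rho$, such that the open ball $V$ of radius $r$ about $y^0$ misses all these walls. If $U=\mathbb R^n$, there are no such walls. The radius $r<\rho$ does not depend on $\delta$ or $\tilde G$, and neither do the constants implied below.

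Let $\delta\le\rho$. On $V$, the subgradients of $E\,L(\cdot+Q)$ lie in $g+U$, and those of $\tilde G$ lie in one translate of $U$. So all subgradients of $L'$ on $V$ lie in $g'+U$, where $g'=g+O(\delta)$.

Since $U+D_F=\mathbb R^n$, the set $(g'+U)\cap(g+D_F)$ is a line parallel to $w$ that passes within $O(\delta)$ of $g$. For small $\delta$ it contains a nondegenerate segment $S\subset-F$, all of whose points are within $O(\delta)$ of $g$.

Take $s\in S$ and put $f(y)=L'(y)-sy$. For $u\in U$ with $|u|=r/2$, relation (3) gives

$$f(y^0+u)-f(y^0)\ge\mu r/2-O(\delta)>0.$$

Thus $f$, restricted to $y^0+U$, has a minimizer $y\in V$. At $y$, some subgradient of $f$ is orthogonal to $U$. All subgradients of $f$ on $V$ lie in $U$, so this one is zero. Hence $s\in\partial L'(y)$.

The function $L'$ has only finitely many distinct subdifferentials. So there is a single $y\in V$ for which $\partial L'(y)$ contains two points of $S$. Then $\partial L'(y)\cap(-F)$ is a nondegenerate segment parallel to $w$. By (K2) it is a face of $\partial v'(y)=\partial L'(y)\cap(-\Pi)$, and so $w$ is a kink normal of $v'$. ||

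We can now state the main result for general activity matrices.

**PROPOSITION 5:** Fix $A$, $c>0$, $\alpha$, and costs $h,b$ satisfying (H). Let $T\ge1$.

(i) There is a standard problem in which the set of kink normals of $v_T$ is exactly $W_T$.

(ii) For each $P\in\mathcal P_T$ there is a standard problem in which, on a nonempty open set of states, the optimal target is unique and equals $Px+\text{constant}$.

(iii) In any norm, $\kappa_T$ is the least number that serves as a Lipschitz constant for some optimal policy in every $T$-period problem (MP). The same is true if only standard problems are considered.

**PROOF:** We prove (i) by induction. Use the problem already obtained for $T-1$, or $v_0=0$ if $T=1$. Then $G=\ell+\alpha v_{T-1}$ has every member of $W_{T-1}$ as a kink normal.

List pairs $(U_j,F_j)$, $j=1,\dots,\nu$, that produce all members of $W_T$. By (H) we can choose $g_j$ with $-g_j\in O\cap\operatorname{ri}F_j$. Start with $X^0=0$. Obtain $X^j$ from $X^{j-1}$ by Proposition 3, using $U_j,g_j$ and a number $\delta_j>0$. Put $L^j(y)=E\,G(y+X^j)$.

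A modification raises the number of values of a coordinate from $t$ to at most $2t+n$. So $X^\nu$ takes at most $M$ values, where $M$ depends only on $n$ and $\nu$.

Condition on whether any replacement occurs after stage $j$. This expresses $L^\nu$ in terms of $L^j$ in the form required by Proposition 4, with both $\epsilon$ and $|Q|$ at most $n\sum_{i>j}\delta_i$. The tolerance in that proposition is known once $L^j$ has been constructed. We may therefore choose the $\delta_j$ successively so small that all the tolerances are met.

Set $\xi_T=\theta-X^\nu$, with the constant vector $\theta$ large enough to make $\xi_T\ge0$. Then $L_T(y)=L^\nu(y-\theta)$, and every member of $W_T$ is a kink normal of $v_T$.

Conversely, near a wall with normal $w$, a sufficiently narrow smoothing of $v_T$ has a Hessian equal to a positive multiple of $w^{\mathsf T}w$. By Proposition 2 this matrix is $W_T$-generated. Since it has rank one, $w\in W_T$. This proves (i).

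For (ii), let $P$ come from $(U,F)$. Use the same $G$, choose $\pi=-g\in O\cap\operatorname{ri}F$, and apply Proposition 3 once. For all $x$ and $y'$,

$$C(y'-x)+L(y')\ \ge\ \pi(y'-x)+L(0)+gy'+\mu|y'_U|\ =\ L(0)-\pi x+\mu|y'_U|.$$

Consider the states $x=y-d$ with $y\in U^\perp$ near $0$ and $d\in\operatorname{ri}K_F$. They form a nonempty open set. For such a state, the target $y$ has cost $L(0)-\pi x$. Any optimal $y'$ must therefore lie in $U^\perp$ and satisfy $C(y'-x)=\pi(y'-x)$, which means $y'-x\in K_F$. Hence $y'=Px$. A translation again makes the demand nonnegative.

Part (iii) follows from (ii) and Proposition 2. ||

## A CLASSIFICATION OF NETWORKS

Suppose now that $n\ge2$ and that every activity has the form $e_j-e_i$, with distinct $i,j\in\{0,\dots,n\}$. Node $0$ is the outside world, and $e_0=0$. These activities cover ordering, transshipment and disposal. Two nodes are *neighbors*, joined by a *link*, if some activity runs between them in either direction.

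The word *network* will include two normalizations.

- Every activity defines a facet of $\Pi$. The others are redundant and can be deleted without changing $C$.
- The locations are connected without passing through node $0$. Otherwise the problem splits into separate problems.

There are then three possibilities.

- A **chain** has locations that can be numbered so that all links are among $\{0,1\},\{1,2\},\dots,\{n-1,n\},\{n,0\}$.
- A **closed ring** has $n\ge3$ and exactly the links $\{1,2\},\dots,\{n-1,n\},\{n,1\}$.
- A **branching network** has a location with at least three neighbors, counting node $0$.

Applying the definition of $W_{T+1}$ to the facet of an activity $a$ gives the following rule, which we call *eliminating* $a$:

$$u,u'\in W_T\text{ not proportional},\quad ua\ne0\quad\Longrightarrow\quad(ua)u'-(u'a)u\in W_{T+1}.\tag{4}$$

The next proof uses the echelon stocks of Clark and Scarf [5]. It generates the rationals by repeated intersections, as in von Staudt's constructions in projective geometry.

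**PROPOSITION 6:** In a branching network, $W=\bigcup_TW_T$ consists of the coordinates together with all nonzero rational forms that vanish on at least one activity.

**PROOF:** Every member of $W$ is proportional to a rational form. A member outside $W_0$ first arises from a proper face, and so vanishes on an activity. It remains to prove the converse.

Let location 1 have three chosen links. Take a spanning tree of the locations that contains those chosen links which do not go to $0$. If one of the chosen links goes to $0$, root the tree at 1. Otherwise root it at a leaf. In both cases location 1 has at least two children, which we label 2 and 3.

Let $d_k$ be the total stock at $k$ and its descendants. These forms are a rational basis. Call $k$ *free* unless it is the root and has no link to $0$. For free $k$, an activity $a_k$ on the link to its parent, or to $0$, changes $d_k$ alone. Thus (4) allows us to eliminate $d_k$ between two members of $W$. The indices 1, 2 and 3 are free, and so is every interior node of a tree path.

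*Differences.* The coordinate $x_k$ equals $d_k$ minus the echelon stocks of the children of $k$. Eliminating these from the bottom of the tree upward shows that every $d_k$ belongs to $W$. Hence a term with a free index can be deleted from any member having at least two terms.

This gives $d_1-d_2-d_3$, then $d_2+d_3$, and also $d_p-d_k$ whenever $p$ is the parent of $k$. Elimination along tree paths gives all the differences $d_i-d_j$. Using them, a term with a free index can be *renamed* to any index absent from the form.

*Two terms.* Let $\Gamma=\{t\ne0:d_1-td_2\in W\}$. Renaming within $\{1,2,3\}$ connects all six ordered pairs of these indices. Further renaming shows that $d_i-td_j\in W$ for all $t\in\Gamma$ and $i\ne j$.

The set $\Gamma$ contains $\pm1$ and is closed under reciprocals. Eliminating $d_3$ between $d_1-td_3$ and $d_3-t'd_2$ shows that it is closed under products. Eliminating $d_3$ between $d_1-d_2-d_3$ and $d_3-td_2$ shows that $1+t\in\Gamma$ whenever $t\in\Gamma$ and $t\ne-1$. Thus $\Gamma$ contains all nonzero rationals. In particular, a renaming may also multiply the coefficient by any nonzero rational.

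*Forms that omit a free index.* Let $w$ be rational, with no term in $d_k$, where $k$ is free. We use induction on the number of terms, which we may suppose to be at least three. Two of the terms have free indices $i,j$, so write $w=w'+w_id_i+w_jd_j$.

The form $w'+d_k$ has fewer terms and omits $i$. Hence it belongs to $W$. Renaming $d_1-d_2-d_3$ gives a member involving exactly $d_i,d_j,d_k$. Eliminating $d_k$ between the two yields $w'+\beta d_i+\beta'd_j$ with $\beta\beta'\ne0$. Rename $i$ to $k$ and back to correct the first coefficient, and do the same for $j$. Then $w\in W$.

*The general case.* Let $w$ be rational with $wa=0$. Some free $k$ has $d_ka\ne0$, because an activity that changes only the root's echelon stock joins the root to $0$. If $w_k=0$, the previous step applies. Otherwise $w_kd_k$ and $w-w_kd_k$ both belong to $W$, and eliminating $a$ between them gives $w$. ||

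The chain case of the next result reflects the familiar partial-sum structure of multimodular and $L^\natural$-convex models [13, 17]. The other two cases show that chains are the only networks whose sensitivity is bounded uniformly in the horizon.

**PROPOSITION 7:** The best Lipschitz constant $\kappa_T$ of a network behaves as follows.

(i) For a chain, $\kappa_T=1$ in the norm $\max_{i\le j}|x_i+\dots+x_j|$.

(ii) For a closed ring, $\ \gamma^{-1}2^T\le\kappa_T\le\gamma(n-1)^T$.

(iii) For a branching network, $\ \gamma^{-1}2^T\le\log\kappa_T\le\gamma(n-1)^T$. If $\Pi$ has a vertex at which exactly $n$ constraints are tight, then also $\log\kappa_T\ge\gamma^{-1}(n-1)^T$.

Parts (ii) and (iii) hold in any norm, for all large $T$, with $\gamma>0$ independent of $T$.

**PROOF:** (i) Put $s_0=0$ and $s_k=x_1+\dots+x_k$. Identify $x$ with $(s_0,\dots,s_n)$ modulo a common additive constant. Number the possible links $0,\dots,n$ in order. An activity on link $k$ then changes $s_k$ alone. For a face $F$, let $J$ be a set of links giving a basis of $N_F$.

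We show inductively that $W_T$ consists of differences $s_j-s_i$. A subspace $U$ spanned by differences has a basis that forms a forest on the indices. The space $U\cap D_F$ consists of the coefficient vectors that vanish on $J$ and sum to zero on each tree. If this space is a line, it is spanned by a difference, which is the signed sum of the basis forms along a path. This completes the induction.

If $U$ and $D_F$ are complementary, each tree has at most one index outside $J$. A count of dimensions shows that it has exactly one. The projection replaces each $s_k$ by the value at that index of its tree. This cannot increase $\max_k s_k-\min_k s_k$, which is the stated norm. Since the identity belongs to $\mathcal P_T$, we have $\kappa_T=1$.

(ii) Use $(s_0,\dots,s_{n-1})$ modulo constants, together with the total stock $\bar x$. Call $\{n,1\}$ link $0$. Again an activity on link $k$ changes $s_k$ alone. We claim that every member of $W_T$ is either $\bar x$ or

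$$s_j-s_i+t\bar x,\qquad i\ne j,\quad|t|\le(n-1)^T.$$

This holds for $T=0$. The form $\bar x$ lies in every $D_F$. So if $\bar x\in U$, the pair $(U,F)$ can produce only $\bar x$. Otherwise, deleting the $\bar x$ terms is injective on $U$, and the forest argument of (i) applies. A path has at most $n-1$ edges, which proves the claim.

In the same way, a projection in $\mathcal P_T$ fixes $\bar x$ and replaces each $s_k$ by some $s_j+t\bar x$ with $|t|\le(n-1)^T$. This gives the upper bound.

For the lower bound, extend the sequence by $s_{k+n}=s_k+\bar x$. Call $s_j-s_i$, with $i<j$, an *arc* of length $j-i$. If $i<k<j$ have distinct residues modulo $n$, elimination on link $k$ joins the arcs $s_k-s_i$ and $s_j-s_k$. Hence $W_{n-2}$ contains all arcs of length at most $n-1$.

Suppose that $W_T$ contains an arc of length at least $\lambda$ for every ordered pair of distinct residues. Joining through a third residue shows that $W_{T+1}$ has the same property with $2\lambda$. So for $T\ge n-2$ the set $W_T$ contains such an arc $u$ of length at least $2^{T-n+2}$. An activity $a$ at one of its ends has $ua=\pm1$. The projection $I-au/(ua)$ belongs to $\mathcal P_{T+1}$ and has norm at least a constant times $2^T$.

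(iii) Represent the members of $W_T$ by primitive integer vectors, and let $M_T$ be their largest absolute entry. Take $B$ in (2) to consist of activities. Each member of $W_T$ is then proportional to a determinant form $w_J$ built from at most $n$ members of $W_{T-1}$. If $n$ members are used, then $U=\mathbb R^n$ and the resulting line is $D_F$, which does not depend on $T$. Thus

$$M_T\le\beta M_{T-1}^{\,n-1}$$

for a constant $\beta$. Since $n\ge3$, it follows that $\log M_T=O((n-1)^T)$. Each projection has the form $I-B(U_JB)^{-1}U_J$, with $\det(U_JB)$ a nonzero integer. So $\kappa_T=O(M_{T-1}^{\,n})$, which gives the upper bound.

By Proposition 6, some $W_{T_0}$ contains $d_i-2d_j$ for all distinct $i,j\in\{1,2,3\}$. Eliminating $d_k$ between $d_i-td_k$ and $d_k-td_j$ gives $d_i-t^2d_j$. Therefore $W_{T_0+r}$ contains $u=d_i-td_j$ with $t=2^{2^r}$. The projection $I-a_iu/(ua_i)$ belongs to $\mathcal P_{T_0+r+1}$ and sends $a_j$ to $a_j\pm ta_i$. This gives the lower bound.

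For the last assertion, let $a_1,\dots,a_n$ now denote the activities tight at the given vertex, and let $d_1,\dots,d_n$ be the dual basis. Each $d_i-2d_j$ is rational and vanishes on a third activity. So all these forms belong to some $W_{T_0}$. For each pair $i,j$ there is a face with $D_F=\operatorname{span}(d_i,d_j)$.

List all the indices as $i=k_1,\dots,k_n=j$, and let $U$ be spanned by the $n-1$ forms $d_{k_r}-td_{k_{r+1}}$. Then $U+D_F=\mathbb R^n$, and $U\cap D_F$ is spanned by $d_i-t^{n-1}d_j$. Each period therefore raises $t$ to the power $n-1$, and the same projection gives the bound. ||

For three locations the upper and lower rates agree. They also agree for any branching network with a link to the outside, provided $c$ avoids finitely many hyperplanes. Indeed, $\Pi$ then has a vertex, and more than $n$ tight constraints at a vertex would impose a linear equation on $c$.

**COROLLARY 1:** Consider a branching network with costs satisfying (H), and let $p,q$ be linearly independent vectors. In some standard problem, the mixed differences of $v_T$ in the directions $p,q$ take both signs. Hence no invertible linear change of variables makes all value functions submodular or supermodular. In particular, none makes them all $L^\natural$-convex, multimodular or $M^\natural$-convex.

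**PROOF:** The network has three independent activities, so one of them, $a$, lies outside the span of $p$ and $q$. There are rational forms $w$ with $wa=0$ for which $(wp)(wq)$ has either prescribed sign. By Propositions 5 and 6, one form of each sign is a kink normal of the same $v_T$.

Near a relative interior point $x^0$ of the corresponding wall, $v_T$ is an affine function plus $\gamma|w(x-x^0)|$ with $\gamma>0$. The mixed difference with steps $\delta p$ and $\delta q$, centered at $x^0$, equals $\gamma\delta(|wp+wq|-|wp-wq|)$. This has the sign of $(wp)(wq)$. ||

## A UNIVERSALITY PROPERTY

In a branching network, the freedom found in Proposition 6 extends to nonlinear decision rules. In this section only, the constructed demands may be correlated across locations.

Let $F$ be a face with $2\le k=\dim N_F\le n-1$. Choose rational linear coordinates $y=(z,r)\in\mathbb R^k\times\mathbb R^{n-k}$ in which $k$ independent activities of $K_F$ are the first $k$ unit vectors. Thus $r$ is the part of the state that these activities cannot change. Distances are measured in the maximum norm of these coordinates.

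**PROPOSITION 8:** Consider a branching network with costs satisfying (H), and let $F$ be as above. Let $\varphi:\mathbb R^{n-k}\to\mathbb R^k$ be continuous. Let $\Omega$ be a compact set of states $(z,r)$ with $(\varphi(r)-z,0)\in\operatorname{ri}K_F$, and let $\epsilon>0$.

Then there are a horizon $T$, a vector $\theta$, and a problem with losses (1) and finitely many nonnegative demand values, such that for each $(z,r)\in\Omega$ every optimal target for $\theta+(z,r)$ lies within $\epsilon$ of $\theta+(\varphi(r),r)$.

**PROOF:** Reduce $\epsilon$ so that $(z'-z,0)\in K_F$ whenever $(z,r)\in\Omega$ and $|z'-\varphi(r)|\le\epsilon$. Let $V$ be a bounded open box containing all these points $(z',r)$.

We first construct a polyhedral function with the desired minimizers, using the classical approximation by ridge functions [14]. Polynomials are linear combinations of powers of rational linear forms. On a bounded interval, each power is a difference of continuous nondecreasing functions. Hence $-\varphi_i(r)$ is uniformly approximable on $V$ by finite sums $\sum_j\psi_j(\omega_jr)$, with $\omega_j$ rational and $\psi_j$ continuous and nondecreasing. A decreasing term is accommodated by reversing the sign of $\omega_j$.

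For a small rational $\eta>0$, the function

$$z_i+\sum_j\psi_j(\eta z_i+\omega_jr)$$

is then close to $z_i-\varphi_i(r)$ on $V$. Replace the identity and the $\psi_j$ by nearby nondecreasing step functions, with primitives $\Psi_0$ and $\Psi_j$. Put

$$f_i=\Psi_0(z_i)+\eta^{-1}\sum_j\Psi_j(\eta z_i+\omega_jr),\qquad f=\sum_{i=1}^kf_i.$$

With sufficiently close approximations, the one-sided derivatives of $f$ in $z_i$ differ from $z_i-\varphi_i(r)$ by less than $\epsilon$ on $V$. So for each relevant $r$, the function $f(\cdot,r)$ has minimizers, and all of them lie within $\epsilon$ of $\varphi(r)$.

The function $f$ is an affine function plus a finite sum $\sum_j\lambda_j|u_jy-\beta_j|$ with $\lambda_j>0$. Each $u_j$ is rational and involves only one of the $z$ coordinates. Since $k\ge2$, it vanishes on an activity. By Propositions 5 and 6, there is a standard problem for which all the $u_j$ are kink normals of $G=\ell+\alpha v_{T-1}$.

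Choose $p_j$ so that, near $y=0$, the function $G(p_j+y)$ is affine plus $\gamma_j|u_jy|$, with $\gamma_j>0$. Choose $q_j$ with $u_jq_j=\beta_j$, and fix $\pi=-g\in O\cap\operatorname{ri}F$.

For small $\sigma,\tau>0$, let $X=p_j-\tau q_j$ with probability $\sigma\lambda_j/\gamma_j$. With the remaining probability, let $X$ follow the distribution given by Proposition 3 for $U=\{0\}$ and a gradient $g'$. That part contributes an affine function near $0$. We can choose $g'=g+O(\sigma)$, independently of $\tau$, so that for all small $\tau$,

$$E\,G(y+X)=\text{constant}+gy+\sigma\tau f(y/\tau)\qquad\text{on }\tau V.$$

Here $-g'\in O$ when $\sigma$ is small, as Proposition 3 requires.

Multiply the demands $\xi_1,\dots,\xi_{T-1}$ by $1/\tau$, and put $\xi_T=\theta-X/\tau$ with $\theta$ large. Since $C$ and $\ell$ are positively homogeneous,

$$L_T(\theta+y)=\text{constant}+gy+\sigma f(y)\qquad\text{on }V.$$

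Let $x=(z,r)\in\Omega$ and $y=(z',r')\in V$. Because $\pi\in\operatorname{ri}F$, there is a $\mu>0$, independent of $\sigma$, with

$$C(y-x)\ge\pi(y-x)+\mu|r'-r|.$$

Equality holds when $y-x\in K_F$. Choose $\sigma$ so small that $\sigma f$ has Lipschitz constant less than $\mu$. Then the minimizers over $V$ of $C(y-x)+L_T(\theta+y)$ are exactly the points $(z',r)$ at which $z'$ minimizes $f(\cdot,r)$. They form a nonempty compact subset of $V$. By convexity, they are all the global minimizers. ||

## A THREE-LOCATION EXAMPLE

Suppose that location 1 orders at unit cost $c_1$ and ships to locations 2 and 3 at unit costs $c_2$ and $c_3$. All three locations face demand. Every face of $\Pi$ contains the vertex $(c_1,\ c_1+c_2,\ c_1+c_3)$. So (H) holds for any positive holding costs, provided each shortage cost exceeds the cost of supplying that location.

The echelon stocks are $d_1=x_1+x_2+x_3$, $d_2=x_2$ and $d_3=x_3$. The recursion produces, among others, the following forms.

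| Set | Some members |
|---|---|
| $W_0$ | $d_2,\ \ d_3,\ \ d_1-d_2-d_3$ |
| $W_1$ | $d_1,\ \ d_1-d_2,\ \ d_1-d_3$ |
| $W_2$ | $d_2-d_3,\ \ d_2+d_3$ |
| $W_3$ | $d_1-2d_2,\ \ d_1-2d_3,\ \ d_1+d_2,\ \ d_1+d_3$ |
| $W_4$ | $d_i-2d_j$ for all $i\ne j$ |

The form $d_1$ comes from the edge of $\Pi$ on which both shipments are tight. All the other new entries follow from (4), and each further period squares the coefficient in the last row.

Apply Proposition 5(ii) to the facet for shipping to location 2. With three periods, the level up to which location 2 is supplied can either rise or fall with the stock at location 3. With $T\ge5$ periods there is a standard problem in which, on an open set, the unique optimal target satisfies

$$y_2=\text{constant}+2^{2^{T-5}}x_3.$$

For ten periods this slope is $2^{32}$. Without location 3 the network is a chain, and $\kappa_T=1$ for every horizon in the norm of Proposition 7(i).

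Proposition 8 applies to the face for ordering and shipping to location 2. If correlated demands are allowed, the target levels at locations 1 and 2 can approximate, up to translation, any two continuous functions of $x_3$ on a compact interval.

## SUMMARY

For positive activity costs and finite, nonnegative, separable convex losses, Karmarkar's static set and cones have been supplemented by an exact bound on how the optimal target can move. The bound is generated by finitely many projections. Each is realized with fixed linear costs satisfying (H) and with fully independent demands.

For networks, the best Lipschitz constant is bounded on chains, exponential on closed rings, and doubly exponential once a location has three neighbors. The constructions use demand distributions that vary with the period, and the large slopes may be confined to small sets of states. Whether the same growth occurs with identically distributed demands is not settled here.

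## APPENDIX

### POLYHEDRAL CONVEX FUNCTIONS

Let $f$ be the maximum of finitely many affine functions on $\mathbb R^n$. A *wall* of $f$ is an $(n-1)$-dimensional intersection of two maximal regions on which $f$ is affine. A *kink normal* is a nonzero form that is constant on some wall. The following facts are standard consequences of [16, Sections 6, 19 and 23].

(a) The function $f$ has finitely many distinct subdifferentials, each a polytope. For small $y$, $f(x+y)=f(x)+\max_{s\in\partial f(x)}sy$.

(b) By (a), the regions of $f$ near $x$ are the normal cones of $\partial f(x)$. Thus the normals of the walls through $x$ are exactly the edge directions of $\partial f(x)$, and they span the subspace parallel to that polytope. Near a relative interior point $x^0$ of a wall with normal $w$, the function is affine plus a positive multiple of $|w(x-x^0)|$.

(c) In a positive combination of polyhedral functions, the subdifferentials add, and so do their relative interiors. The kink normals of the combination are those of its summands.

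(d) If all walls meeting an open convex set have normals in $U$, then any two subgradients on that set differ by an element of $U$. This follows from (a) and (b) by moving along a segment.

(e) If $L\ge0$ is finite and polyhedral, then so is $\min_y\{C(y-x)+L(y)\}$. Hence every standard problem has polyhedral value functions.
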